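# Persuasion in the Long Run without Commitment: When first impressions matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long-lived Sender faces short-lived Bayesian Receivers. They initially assign probability $\rho$ to his being committed to a stationary information structure; otherwise he is free to lie. Their default action is the worst for him and reveals nothing about the state, so the classical reputation bound is zero. We determine the limit of the uncommitted Sender's lowest equilibrium payoff as he becomes patient. The environment is finite, feedback is deterministic and discloses his payoff, public randomization is available, and Receivers use pure strategies. For regular structures and all but finitely many $\rho$, the limit is the payoff from the worst response that is self-confirming at the *initial* level of trust. With two actions we also solve the design problem over structures that leave no Receiver indifferent, and we allow mixed strategies. For all but countably many $\rho$, the best guarantee is approached with two signals and equals the value of an explicit one-shot problem. In the seller-buyer example of Ko (2025), it is $\rho$ times the Bayesian persuasion value if $\rho>1/2$, and zero otherwise.

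## I. Introduction

Consider a seller (Sender, "he") who tells a sequence of buyers (Receivers, each "she") that his recommendations come from a fixed quality test. The buyers are not sure that they do. A purchase shows whether a recommendation was deserved, but a product that nobody buys is never evaluated. How much can a patient seller be sure of earning, and which test should he claim to use?

Ko (2025) identifies this asymmetry of feedback as the reason why history matters in persuasion. In that model the Sender is committed, and Receivers compare his structure with a fixed uninformative alternative using a Bayes factor rule. If they switch to the alternative, they take a non-revealing action and never switch back. Full disclosure can then outperform the Bayesian persuasion (BP) solution of Kamenica and Gentzkow (2011). Ko proposes, as an open direction, alternatives that come from the Sender's own cheap talk deviations.

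We take up that question in equilibrium. Receivers are Bayesian and assign probability $\rho$, their *trust*, to the Sender being committed. Their alternative model is whatever an uncommitted Sender finds it optimal to do, which may depend on the whole history. We retain Ko's central case: the default action is non-revealing and is the Sender's worst. We allow any finite sets of states and actions, any deterministic feedback that discloses the Sender's payoff, and public randomization.

Call a response to signals *self-confirming at $\rho$* if it is optimal against a mixture of the announced structure, with weight $\rho$, and a strategy that generates the same observations. **Theorem 1** shows that a patient uncommitted Sender's lowest payoff, over equilibria in which Receivers use pure strategies, is the payoff from the worst such response. This holds for regular structures and all but finitely many $\rho$. In his worst equilibrium, therefore, he gains nothing from the chance to build trust and loses nothing from the risk of forfeiting it.

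**Theorem 2** solves the design problem with two actions, over structures that leave no Receiver indifferent, and it covers mixed strategies as well. For all but countably many $\rho$, the best guarantee is the value of the BP problem with a single modified obedience constraint. It is the same whether a purchase reveals the state fully, partly, or not at all. In Ko's example, the best test moves from full disclosure to the BP-optimal structure as $\rho$ rises from $1/2$ to $1$.

**Proposition 1** identifies the level of trust below which no structure guarantees anything. **Proposition 2** extends Theorem 1, for generic priors, to a Sender who chooses among finitely many announcements.

Section II presents the model, Section III the results, and Section IV their limits. Proofs are in Appendix A.

### Relevant Literature

Best and Quigley (2024) and Mathevet, Pearce and Stacchetti (2024) ask when records and reputation can replace commitment in persuasion. Pei (2023) studies a Sender with a private lying cost. In these papers, past messages can be compared with past states whatever the Receivers did. Arcaklioglu and Eksin (2026) study censored feedback with a mechanical score and non-strategic buyers.

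The bounds of Fudenberg and Levine (1992) and Gossner (2011) minimize over self-confirming responses, and in the patient limit they do not depend on the prior. They are zero here. Luo and Wolitzky (2025) obtain commitment payoffs without identification when the long-run player's preferences single out the commitment strategy among the observationally equivalent ones. Our Sender is indifferent among all of those strategies.

It is known that the prior can matter when short-run players can opt out (Fudenberg and Levine, 1989; Ely, Fudenberg and Levine, 2008). Pei (2020) proves prior-dependent bounds under interdependent values, using deviations that keep beliefs in a favorable region. Our contribution is an exact value, with matching equilibria, when the commitment strategy responds to a random state and feedback depends on the Receivers' actions.

The static expression in Theorem 1 combines probabilistic commitment (Lipnowski, Ravid and Shishkin, 2022) with undetectable deviations (Lin and Liu, 2024). Two proof devices are borrowed: constructing Markov equilibria by a contraction on monotone value functions (Benabou and Laroque, 1992), and passing to the limit in a monotone scheme using smooth test functions (Barles and Souganidis, 1991).

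## II. Model

### A. Setup

States $\omega_t$ are drawn independently from a full-support prior $\mu_0$ on a finite set $\Omega$. The action set $A$ is finite. Period utilities are $u(\omega,a)$ for the Receiver and $v(\omega,a)\in[0,1]$ for the Sender. Action $a$ in state $\omega$ produces public *feedback* $y(\omega,a)$. An action is *revealing* if $y(\cdot,a)$ is one-to-one and *non-revealing* if it is constant. Ko's specification is $y=u$.

**Assumption 1.** The payoff $v(\omega,a)$ depends only on $a$ and $y(\omega,a)$.

**Assumption 2.** A unique action $a^0$ is optimal at the prior. It is non-revealing, and $v(\omega,a)>v(\omega,a^0)=0$ for all $\omega$ and all $a\ne a^0$.

We maintain both assumptions. Given the second, the first holds if $v$ is state-independent or if every action other than $a^0$ is revealing.

For a finite signal set $S$, let $\mathcal Q$ be the set of distributions on $\Omega\times S$ with marginal $\mu_0$. An *information structure* is an element $P\in\mathcal Q$ whose signal distribution $\pi$ has full support. Ko's uninformative alternative is $\hat P=\mu_0\otimes\pi$.

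With probability $\rho\in(0,1)$ the Sender is *committed* and uses $P$ in every period. Otherwise he is *uncommitted*: he sees $\omega_t$, sends any signal in $S$, and maximizes the expectation of $(1-\delta)\sum_t\delta^{t-1}v(\omega_t,a_t)$. "The Sender's payoff" always refers to the uncommitted type.

### B. Observation and History

Each period opens with a public lottery. It has finitely many outcomes, its probabilities may depend on the public history, and it is specified as part of the equilibrium. The state is then drawn, the signal is sent, and the current Receiver acts. The lottery outcome, signal, action and feedback are added to the public history.

A *response* is a map $\beta:S\to A$. It produces the *observation* $o_\beta(\omega,s)=(s,y(\omega,\beta(s)))$, whose distribution under $Q\in\mathcal Q$ is denoted $Q^\beta$. An observation is *possible* if $P^\beta(o)>0$. By Assumption 1, we may write the Sender's period utility as $v(o)$. Let
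$$V(\beta)=\sum_o P^\beta(o)v(o).$$

Let $\lambda$ denote the posterior odds that the Sender is uncommitted. Trust is $1/(1+\lambda)$, and the initial odds are $\lambda_0=(1-\rho)/\rho$. Suppose the uncommitted type's current play, conditional on the public history and lottery, is $R\in\mathcal Q$. The Receiver then best responds to $P+\lambda R$. If her response is $\beta$, the odds after $o$ are
$$\lambda_o=\lambda\,\frac{R^\beta(o)}{P^\beta(o)}\quad\text{if $o$ is possible},\qquad \lambda_o=\infty\quad\text{otherwise}.\tag{1}$$
Thus $\lambda/\lambda_0$ is a Bayes factor whose alternative is determined in equilibrium.

### C. Self-Confirming Responses

**Definition 1.** A response $\beta$ is **self-confirming at** $\rho\in[0,1]$ if there is $R\in\mathcal Q$ with $R^\beta=P^\beta$ such that $\beta$ is a best response to $\rho P+(1-\rho)R$. It is **strictly** self-confirming if $R$ can be chosen to make $\beta$ the unique best response.

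Call $P$ *strict* if it has a unique best response, denoted $\beta^0$. Call $P$ *regular* if it is strict and every response that is self-confirming at $0$ is strictly self-confirming at $0$. Define
$$G_P(\rho)=\min\{V(\beta):\beta\text{ is self-confirming at }\rho\}.$$
For strict $P$, let $G_P^+(\rho)$ be the same minimum over strictly self-confirming responses. Both can be computed from finitely many linear programs.

**Lemma 1.** *The function $G_P$ is nondecreasing. If $P$ is regular, then $G_P(\rho)\le G^+_P(\rho)\le G_P(\rho')$ for $\rho<\rho'$, so $G_P=G_P^+$ outside a finite set.*

*Suppose every action other than $a^0$ is revealing. Then $P$ is regular whenever the Receiver has a unique best action conditional on $\{s\in D\}$ for each nonempty $D\subseteq S$.*

The last condition holds for generic $P$ if no two actions give the Receiver identical payoff vectors.

### D. Sender's Guarantee

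Let $w_\delta(P,\rho)$ be the infimum of the Sender's payoff over Nash equilibria in which Receivers use pure strategies. Let $\tilde w_\delta(P,\rho)\le w_\delta(P,\rho)$ be the infimum over all Nash equilibria. The Sender may randomize in both cases.

An equilibrium is *Markov* if the lottery and the strategies depend on past periods only through the odds (1), and the strategies are optimal after every history.

## III. Analyses

### A. Seller-Buyer Example

In Ko's example, quality is high with probability $0.3$. A purchase reveals quality and gives the buyer $1$ if it is high and $-1$ if it is low. Not buying gives her $0$ and is non-revealing. The seller earns $1$ per sale.

Consider the test that recommends every high-quality product, and enough low-quality products to make the frequency of recommendations $e\in[0.3,0.6]$. Full disclosure has $e=0.3$, and the BP-optimal structure has $e=0.6$. Let $\rho>1/2$.

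Suppose buyers expect an uncommitted seller to recommend with frequency $e$, but only when quality is low. Their posterior after a recommendation is $0.3\rho/e$. If $e\ge0.6\rho$, it is an equilibrium for them never to buy. In particular, the BP-optimal structure guarantees nothing, however close $\rho$ is to one.

If $e<0.6\rho$, every strategy with the right frequency leaves the posterior above $1/2$. This alone does not protect the seller. A run of low-quality purchases might reduce trust below $e/0.6$, after which the market could shut down. Imitating the committed type gives the usual martingale bound on that risk, and the bound becomes vacuous as $e$ approaches $0.6\rho$. We show that a patient seller nevertheless secures $e$.

### B. The Lowest Equilibrium Payoff

The additional restriction comes from the fact that the Receivers' alternative must be optimal for the Sender.

**Lemma 2.** *Fix a response $\beta$, a real function $Y$ of the observation, and a number $m$. Let $R$ maximize the expectation of $Y$ over $\mathcal Q$.*

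*(a) If $Y(o)\ge m$ for every possible $o$ with $R^\beta(o)\le P^\beta(o)$, then $Y\ge m$ on the supports of $P^\beta$ and $R^\beta$.*

*(b) If $Y(o)\le m$ for every $o$ with $R^\beta(o)\ge P^\beta(o)$, then $Y\le m$ everywhere.*

Think of $Y$ as current plus continuation payoff. By part (a), a payoff floor that holds whenever trust does not fall also holds after every possible observation that lowers trust.

**Theorem 1.** *Fix $P$, $\rho\in(0,1)$ and $\varepsilon>0$.*

*(i) For all $\delta$ close to one, the Sender receives at least $G_P(\rho)-\varepsilon$ in every Nash equilibrium in which Receivers use pure strategies.*

*(ii) Let $P$ be strict and $w\in[G_P^+(\rho),V(\beta^0)]$. For all $\delta$ close to one, there is a Markov equilibrium in which Receivers use pure strategies and the Sender's payoff is within $\varepsilon$ of $w$.*

*Consequently, if $P$ is regular, then for all but finitely many $\rho$,*
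$$\lim_{\delta\to1}w_\delta(P,\rho)=G_P(\rho).$$

Part (ii) is not obtained by repeating a self-confirming profile. If Receivers follow some signals and ignore others, the Sender wants to send the followed ones too often. In our equilibria he is deterred by small movements in trust, and we must show that these movements remain compatible with the Receivers' response.

**Remark 1.** Part (i) does not use Assumption 2. In Ko's speed limit example, the Sender's preferred action is non-revealing and the other action is revealing. With two signals, if $\beta$ uses the revealing action at all, then $R^\beta=P^\beta$ forces $R=P$. Hence $G_P(\rho)=V(\beta^0)$ for strict two-signal $P$ and every $\rho$. Ko's distinction between the two examples thus reappears with Bayesian Receivers, as the question of whether initial trust enters the bound.

### C. When Trust Is Too Low

Let $P_f$ be full disclosure. Let $\rho^*$ be the largest trust at which the constant response $a^0$ is self-confirming for $P_f$. The choice $R=\hat P_f$ shows that $\rho^*>0$.

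**Proposition 1.** *If $\rho\le\rho^*$, then for every $P$ and every $\delta$ there is a Nash equilibrium with payoff zero. If $\rho>\rho^*$, then $G_{P_f}(\rho)>0$.*

No structure starts to work at a lower level of trust than full disclosure does.

### D. The Best Structure with Two Actions

Let $A=\{a^0,a^1\}$, with any feedback from $a^1$ that satisfies Assumption 1. Write $u(\omega)=u(\omega,a^1)-u(\omega,a^0)$ and $v(\omega)=v(\omega,a^1)$. Expectations are under $\mu_0$, so $\mathbb E[u]<0$.

For $x:\Omega\to[0,1]$, let $P_x$ send $s^+$ with probability $x(\omega)$ and $s^-$ otherwise. Define
$$F(e)=\min\{\mathbb E[xu]:\mathbb E[x]=e\},$$
the Receiver's gain from taking $a^1$ in the worst fraction $e$ of states. Consider the constraint
$$\rho\,\mathbb E[xu]+(1-\rho)F(\mathbb E[x])>0.\tag{2}$$
Let $\Gamma(\rho)$ be the supremum of $\mathbb E[xv]$ subject to (2), with $\Gamma(\rho)=0$ if no $x$ is feasible. The function $\Gamma$ is nondecreasing, so it has at most countably many discontinuities.

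**Theorem 2.** *Suppose there are two actions.*

*(i) If $x$ satisfies (2), then $P_x$ is strict and $\liminf_{\delta\to1}\tilde w_\delta(P_x,\rho)\ge\mathbb E[xv]$.*

*(ii) Every strict $P$, with any finite number of signals, satisfies $\limsup_{\delta\to1}w_\delta(P,\rho)\le\Gamma(\rho')$ for all $\rho'>\rho$.*

*Hence, at every continuity point of $\Gamma$,*
$$\sup_{P\text{ strict}}\ \liminf_{\delta\to1}\tilde w_\delta(P,\rho)=\sup_{P\text{ strict}}\ \limsup_{\delta\to1}w_\delta(P,\rho)=\Gamma(\rho).$$

If $v$ is constant, the Sender recommends the best fraction $e$ of states. Constraint (2) is then a Hurwicz criterion, with weight $\rho$ on the best fraction $e$ and weight $1-\rho$ on the worst.

The feedback from $a^1$ does not enter $\Gamma$. Publishing the quality of every product sold gives the same optimal guarantee as publishing only recommendations and purchases.

**Corollary 1.** *Suppose there are two states, two actions, and $v\equiv1$. Let the good state have probability $\mu$, and let the Receiver be indifferent at posterior $q\in(\mu,1)$. Assume that the BP value $\mu/q$ is at most $1-\mu$. Then*
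$$\Gamma(\rho)=\begin{cases}0,&\rho\le q,\\ \rho\,\mu/q,&\rho>q,\end{cases}$$
*and this is the best guarantee over strict structures for every $\rho\in(0,1)$.*

In the seller-buyer example with $\rho>1/2$, the best guarantee is $0.6\rho$. It is approached by recommending all high-quality products, and low-quality products with probability just below $\frac37(2\rho-1)$.

### E. When the Sender Chooses His Announcement

Let $P_1,\dots,P_n$ be regular. The Sender is committed to $P_k$ with probability $z_k>0$ and uncommitted with probability $z_0>0$. At date $0$ he announces an index $k$ and thereafter uses the signal set of $P_k$. Committed types announce truthfully.

For $w\ge0$, let
$$\Lambda_k(w)=\inf\{\lambda\ge0:G_{P_k}(1/(1+\lambda))\le w\}.$$
This is a finite, nonincreasing, right-continuous step function that vanishes for $w\ge1$. Set
$$w^*=\min\Big\{w\ge0:\sum_{k=1}^n z_k\Lambda_k(w)\le z_0\Big\}.$$

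**Proposition 2.** *Suppose $\sum_kz_k\Lambda_k(w^*)<z_0$, as is the case for all priors outside finitely many hyperplanes. Then the Sender's lowest payoff over Nash equilibria in which Receivers use pure strategies converges to $w^*$ as $\delta\to1$.*

Holding announcement $k$ down to $w$ requires a mass $z_k\Lambda_k(w)$ of impostors, and only $z_0$ is available in total.

## IV. Discussion

When ignoring the Sender hides the state, what a patient Sender can guarantee is determined by the trust he starts with. Under the assumptions above, the dynamic problem reduces to a static one, which we solve for two actions.

The results have several limits. First, they concern the uncommitted Sender, who can depart from $P$. We do not claim the lower bound for the committed type, who remains exposed to bad luck of the kind Ko studies.

Second, the general lower bound requires pure strategies for Receivers, because mixing between actions with different feedback adds noise that the Sender cannot control. Theorem 2 removes this restriction for the structures that approach the optimum with two actions. The equilibrium construction requires a strict structure and public lotteries.

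Third, the committed type is stationary, as in Ko's model. Whether a history-dependent commitment can guarantee more than $\Gamma$ is open.

Finally, the default action must reveal nothing. If the state were disclosed with a fixed positive probability after every action, strategies would be identified and the Fudenberg–Levine bound would deliver the commitment payoff of any strict structure. It would be interesting to study disclosure probabilities that vanish together with $1-\delta$.

## Appendix A. Proofs

Write $d=(1-\delta)/\delta$. Let $\|\cdot\|$ be the $\ell^1$ norm and $p_*$ the smallest positive entry of $P$. Every possible observation has $P^\beta(o)\ge p_*$. Given $\beta$, the symbol $\mathbb E_Q$ denotes expectation under $Q^\beta$. "At odds $\lambda$" means at trust $1/(1+\lambda)$.

### A.1: Proof of Lemma 1

A response $\beta$ is (strictly) self-confirming at $\rho$ exactly when it is a (unique) best response to some $Z\in\mathcal Q$ with
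$$Z\ge\rho P,\qquad Z^\beta=P^\beta.$$
Call such a $Z$ a *witness*. A witness at $\rho$ is a witness at every lower trust, so $G_P$ is nondecreasing.

Let $P$ be regular and let $Z$ be a witness for $\beta$ at $\rho'>\rho$. There is a strict witness $Z'$ for $\beta$ at $0$. For small $t>0$, the mixture $(1-t)Z+tZ'$ is a strict witness at $\rho$. Thus $G_P^+(\rho)\le G_P(\rho')$. Since $G_P$ is monotone and takes finitely many values, it equals $G_P^+$ outside a finite set.

For the last claim, singleton sets $D$ show that $P$ is strict. Let $Z$ be a witness for $\beta$ at $0$, and put $D=\beta^{-1}(a^0)$. Signals outside $D$ lead to revealing actions, so $Z=P$ on those signals. If $D$ is empty, we are done.

Otherwise $Z(\{\omega\}\times D)=P(\{\omega\}\times D)$ for each $\omega$. Summing the optimality conditions over $D$ shows that $a^0$ is optimal conditional on $D$, hence uniquely optimal. Replacing $Z(\omega,s)$ by $\pi(s)P(\omega\mid D)$ for $s\in D$ gives a strict witness. ∎

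### A.2: Proof of Lemma 2

In each state, $R$ uses only signals that maximize $Y$. Therefore
$$R^\beta(Y<m)\le P^\beta(Y<m),\qquad R^\beta(Y>m)\ge P^\beta(Y>m).$$
In (a), we have $R^\beta\ge P^\beta$ throughout $\{Y<m\}$, strictly at possible observations. By the first inequality this set contains no possible observation, so it is null under both distributions. In (b), we have $R^\beta<P^\beta$ throughout $\{Y>m\}$, so the second inequality forces this set to be empty. ∎

### A.3: Proof of Theorem 1(i)

Let $g=G_P(\rho)$. There are $\bar\lambda>\lambda_0$ and $\eta>0$ such that
$$\lambda\le\bar\lambda,\quad \lambda\|R^\beta-P^\beta\|\le\eta,\quad \beta\text{ a best response to }P+\lambda R\quad\Longrightarrow\quad V(\beta)\ge g.\tag{3}$$
Otherwise, let $\bar\lambda\downarrow\lambda_0$ and $\eta\downarrow0$, and take a convergent subsequence of counterexamples with $\beta$ fixed. The limit of $(P+\lambda R)/(1+\lambda)$ would be a witness for $\beta$ at $\rho$, although $V(\beta)<g$.

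Set $\epsilon=\varepsilon/(1+\lambda_0)$, $C=(\bar\lambda-\lambda_0)^{-2}$, and
$$f(\lambda)=g-\epsilon-\epsilon\lambda-C(\lambda-\lambda_0)_+^2.$$
Then $f'\le-\epsilon$, the derivative $f'$ is $2C$-Lipschitz, and $f<0$ on $[\bar\lambda,\infty)$.

Fix an equilibrium. Let $W(h)$ be the Sender's best-response value at public history $h$, before the lottery. Let $\gamma$ be the supremum of $(f(\lambda(h))-W(h))_+$ over histories that have positive probability under the committed type. Note that $\gamma\le1$.

Take such a history, with odds $\lambda$, and a lottery outcome of positive probability. Let $U$ be the Sender's value after that outcome. We claim that, for $\delta$ close to one, uniformly over equilibria and histories,
$$U\ge f(\lambda)-\delta\gamma.\tag{4}$$
Averaging over the lottery then gives $\gamma\le\delta\gamma$, so $\gamma=0$. Thus $W(h)\ge g-\varepsilon$ at every such history with odds at most $\lambda_0$, which proves (i).

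Suppose (4) fails. Since $U\ge0$, we have $\lambda<\bar\lambda$. Put $m=\delta(f(\lambda)-\gamma)$, so that $U-m<1-\delta$. Let $\beta$ and $R$ describe current play, with $R$ arbitrary if $\lambda=0$. Define $Y(o)=(1-\delta)v(o)+\delta W(h')$, where $h'$ is the history following $o$. For possible $o$,
$$Y(o)\ge(1-\delta)v(o)+\delta(f(\lambda_o)-\gamma).\tag{5}$$
In particular, $Y(o)\ge m$ whenever $o$ is possible and $\lambda_o\le\lambda$.

If $\lambda=0$, this covers every possible observation. If $\lambda>0$, the uncommitted type reaches the history with positive probability, so $R$ maximizes the expectation of $Y$. Lemma 2(a) then gives $Y\ge m$ at every possible observation. In both cases, (5) and $f'\le-\epsilon$ yield
$$Y(o)-m\ge\delta\epsilon(\lambda-\lambda_o)_+\quad\text{for all possible }o.$$
The Sender can use $P$ in the current period, so $\mathbb E_P[Y]\le U<m+1-\delta$. Hence
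$$\lambda\|R^\beta-P^\beta\|=2\,\mathbb E_P[(\lambda-\lambda_o)_+]\le2d/\epsilon.$$

For $\delta$ close to one, (3) now gives $V(\beta)\ge g$. Moreover, $|\lambda_o-\lambda|\le2d/(\epsilon p_*)$ for possible $o$, and $\mathbb E_P[\lambda_o]\le\lambda$. Since $f'<0$, Taylor's inequality gives
$$\mathbb E_P[f(\lambda_o)]\ge f(\lambda)-\frac{4Cd^2}{(\epsilon p_*)^2}.$$
Taking expectations in (5) and using $g\ge f(\lambda)+\epsilon$, we obtain
$$U\ge f(\lambda)-\delta\gamma+(1-\delta)\epsilon-\frac{4Cd^2}{(\epsilon p_*)^2}.$$
For $\delta$ close to one, this contradicts the failure of (4). ∎

### A.4: Proof of Theorem 1(ii)

Write $V_0=V(\beta^0)$. If $V_0=0$, then $\beta^0\equiv a^0$, and playing $(P,\beta^0)$ at all histories is an equilibrium with value function zero. Assume from now on that $V_0>0$.

Steps 1–3 construct a value function that provides the Sender's incentives. Steps 4 and 5 verify the Receivers' incentives.

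**Step 1: The one-period problem.** Fix a response $\beta$, odds $\lambda<\infty$, and a continuous nonincreasing function $W:[0,\infty]\to\mathbb R$. Given $R$, put
$$Y(o)=(1-\delta)v(o)+\delta W(\lambda_o),\qquad U_\omega=\max_sY(o_\beta(\omega,s)),$$
with $\lambda_o$ as in (1). Call $R$ a *solution* if it maximizes $\mathbb E_Q[Y]$ over $Q\in\mathcal Q$, holding this $Y$ fixed. Since $Y$ is continuous in $R$, a solution exists by Kakutani's theorem.

At a solution, apply Lemma 2(a) with $m=\delta W(\lambda)$ and Lemma 2(b) with $m=1-\delta+\delta W(\lambda)$. On the supports of $P^\beta$ and $R^\beta$, we get
$$0\le Y(o)-\delta W(\lambda)\le1-\delta,\qquad\text{and hence}\qquad|W(\lambda_o)-W(\lambda)|\le d.\tag{6}$$

Solutions obey a comparison principle. Let $R_j$ be a solution for $(W_j,\lambda_j)$, $j=1,2$, with associated $Y_j$ and $U^j_\omega$. Suppose
$$W_1(\lambda_1r)\le W_2(\lambda_2r)+\kappa\ \text{ for }r\in[0,1/p_*],\qquad W_1(\infty)\le W_2(\infty)+\kappa.$$
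We claim that $U^1_\omega\le U^2_\omega+\delta\kappa$ for every $\omega$.

Suppose the set $B$ of states where this fails is nonempty. Let $O$ be the set of observations that $R_1$ generates from states in $B$. Each $o\in O$ satisfies $Y_1(o)>Y_2(o)+\delta\kappa$. By the hypothesis and monotonicity, $o$ is therefore possible and $R_1^\beta(o)<R_2^\beta(o)$. If $R_2$ generates $o\in O$ from a state $\omega'$, then
$$U^1_{\omega'}\ge Y_1(o)>Y_2(o)+\delta\kappa=U^2_{\omega'}+\delta\kappa,$$
so $\omega'\in B$. Thus $\mu_0(B)\le R_1^\beta(O)<R_2^\beta(O)\le\mu_0(B)$, a contradiction.

It follows that
$$T_\beta W(\lambda):=\sum_\omega\mu_0(\omega)U_\omega$$
does not depend on the choice of solution and is continuous and nonincreasing in $\lambda$. It also follows that $W_1\le W_2+\kappa$ implies $T_\beta W_1\le T_\beta W_2+\delta\kappa$.

**Step 2: The value function.** Let $\beta^2\equiv a^0$. Taking $R=\hat P$ shows that $\beta^2$ is strictly self-confirming at some odds $\alpha_2>\lambda_0$. Put $\alpha_3=\alpha_2+1$. Let $\theta_2$ be the continuous function that is zero on $[0,\alpha_2]$, linear on $[\alpha_2,\alpha_3]$, and one on $[\alpha_3,\infty]$.

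Since the conclusion is approximate, it suffices to treat two cases.

- If $w=V_0$, set $\beta^1=\beta^0$, $V_1=V_0$, $\alpha_1=\alpha_2$ and $\theta_1\equiv0$.
- If $G_P^+(\rho)<w<V_0$, let $\beta^1$ attain $V_1=G_P^+(\rho)$. By strictness, it remains strictly self-confirming at some odds $\alpha_1\in(0,\lambda_0)$. Choose a continuous nondecreasing $\theta_1:[0,\infty]\to[0,1)$ that vanishes on $[0,\alpha_1]$, increases strictly on $[\alpha_1,\alpha_2]$, and satisfies $\theta_1(\lambda_0)=(V_0-w)/(V_0-V_1)$.

At odds $\lambda$, the lottery makes $\beta^1$ and $\beta^2$ *available* independently, with probabilities $\theta_1(\lambda)$ and $\theta_2(\lambda)$. The response $\beta^0$ is always available. The expected minimum of $V$ over the available responses is
$$\varphi=(1-\theta_2)\big[(1-\theta_1)V_0+\theta_1V_1\big].$$
This function equals $V_0$ on $[0,\alpha_1]$, decreases strictly on $[\alpha_1,\alpha_3]$, and vanishes thereafter. Also, $\varphi(\lambda_0)=w$.

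Consider the continuous nonincreasing functions $W:[0,\infty]\to[0,1]$ that vanish on $[\alpha_3,\infty]$. They form a complete space in the supremum norm. Define $TW(\infty)=0$ and
$$TW(\lambda)=\mathbb E\Big[\min_{\beta\text{ available}}T_\beta W(\lambda)\Big].$$
The available set grows stochastically with $\lambda$, so $TW$ is nonincreasing. It is continuous, and it vanishes on $[\alpha_3,\infty]$ because $T_{\beta^2}W=\delta W$. By Step 1, $T$ is a contraction of this space. Let $W_\delta$ be its fixed point.

**Step 3: $W_\delta\to\varphi$ uniformly on compact subsets of $(0,\infty)$.** Call $f$ a *test function* if it is real-valued and continuous on $[0,\infty]$, and twice continuously differentiable with $f'<0$ on $[0,\infty)$.

Consider a solution for $(f,\lambda)$ with $\lambda\le\alpha_3$. For small $d$, (6) implies $\lambda_o\le\alpha_3+1$ on both supports, and hence $|\lambda_o-\lambda|=O(d)$ there. In particular, $R$ generates only possible observations, so $\mathbb E_P[\lambda_o]=\lambda$ and
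$$\mathbb E_P[Y]=(1-\delta)V(\beta)+\delta f(\lambda)+O(d^2).$$
We have $T_\beta f(\lambda)=\mathbb E_R[Y]\ge\mathbb E_P[Y]$. For $\lambda>0$, (6) bounds the difference by $(1-\delta)\|R^\beta-P^\beta\|=O(d^2/\lambda)$. Thus, for a constant $C_f$,
$$-C_fd^2\le T_\beta f(\lambda)-(1-\delta)V(\beta)-\delta f(\lambda)\le C_fd^2(1+1/\lambda).\tag{7}$$

Let $f<\varphi$ on $[0,\infty]$ be a test function. Suppose $f-W_\delta$ has a positive maximum $\gamma$, attained at $\lambda$. Then $\lambda<\alpha_3$. Comparison and (7) give
$$W_\delta(\lambda)\ge(1-\delta)\varphi(\lambda)+\delta(f(\lambda)-\gamma)-C_fd^2.$$
Since $f(\lambda)-\gamma=W_\delta(\lambda)$, we get $W_\delta(\lambda)\ge\varphi(\lambda)-C_fd^2/(1-\delta)$. For $\delta$ close to one, this exceeds $f(\lambda)$, a contradiction. Hence $W_\delta\ge f$ for all $\delta$ close to one.

Now let $f>\varphi$ be a test function with $f(0)>1$. A positive maximum of $W_\delta-f$ must lie in a fixed compact subset of $(0,\alpha_3]$. The symmetric argument, using the upper bound in (7), gives $W_\delta\le f$ for all $\delta$ close to one.

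Test functions of both kinds approximate $\varphi$ uniformly on any compact subset of $(0,\infty)$. This proves the claim, and in particular $W_\delta(\lambda_0)\to w$.

**Step 4: Solutions with observations close to $P^\beta$ can be made obedient.** Hoffman's (1952) error bound implies the following. For a linear map $M$ on the polytope $\mathcal Q$, there is a constant $L$ such that, for all $Q,R\in\mathcal Q$, some $R'\in\mathcal Q$ satisfies
$$MR'=MR,\qquad\|R'-Q\|\le L\|MR-MQ\|.$$

Let $Z^0=P$. For $i=1,2$, let $Z^i$ be a strict witness for $\beta^i$ at odds $\alpha_i$. Suppose $\beta=\beta^i$ can be available at odds $\lambda\in(0,\infty)$. Then
$$Q^i_\lambda=\frac{(1+\lambda)Z^i-P}{\lambda}$$
belongs to $\mathcal Q$ and has observation distribution $P^\beta$.

Let $R$ be a solution satisfying
$$\|R^\beta-P^\beta\|\le2\eta.\tag{8}$$
Hoffman's bound provides $R'$ within $2L\eta$ of $Q^i_\lambda$ with the same observation distribution as $R$. This $R'$ is also a solution, since it induces the same $Y$ and the same expectation of $Y$. Moreover, $(P+\lambda R')/(1+\lambda)$ is within $2L\eta$ of $Z^i$.

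Fix $\eta\in(0,1)$ so small that, for each $i$, the response $\beta^i$ is optimal against every distribution within $2L\eta$ of $Z^i$. This choice does not depend on $\delta$ or $\lambda$.

**Step 5: Obedience at all odds.** Write $W=W_\delta$. We show that for $\delta$ close to one, at every $\lambda<\alpha_3$, each response that can be available has a solution $R$ for which it is a best response to $P+\lambda R$.

*Small odds.* Since $P$ is strict, there is $\underline\lambda\in(0,\alpha_1)$ such that $\beta^0$ is a best response to $P+\lambda R$ for all $R$ and all $\lambda\le\underline\lambda$. No other response is available there.

*Odds in $[\alpha_1,\alpha_3]$.* The function $\varphi((1-\eta)\lambda)-\varphi((1+\eta)\lambda)$ has a positive minimum on this interval. By Step 3, for $\delta$ close to one, each such $\lambda$ satisfies at least one of
$$W((1-\eta)\lambda)-W(\lambda)>d,\qquad W(\lambda)-W((1+\eta)\lambda)>d.\tag{9}$$
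By (6), the first inequality forces $R^\beta\ge(1-\eta)P^\beta$, and the second forces $R^\beta\le(1+\eta)P^\beta$. Either implies (8), so Step 4 applies.

*Odds in $[\underline\lambda,\alpha_1]$.* Here only $\beta=\beta^0$ is available. For $k\ge0$ and $R\in\mathcal Q$, define
$$N(k,R)=\sum_\omega\mu_0(\omega)\max_o\Big\{v(o)+k\Big(1-\sqrt{R^\beta(o)/P^\beta(o)}\Big)\Big\},$$
where the maximum is over possible observations of the form $o_\beta(\omega,s)$. The number $N_0=N(0,R)$ does not depend on $R$ and is at least $V_0$.

Suppose $N_0=V_0$. Then $P$ maximizes current utility among strategies that generate only possible observations. Any other observation yields $Y\le1-\delta$, which is below $\delta W(\lambda)$ for $\delta$ close to one. Thus $R=P$ is a solution, and $\beta^0$ is a best response.

Suppose instead that $N_0>V_0$. Choose $L'$ with $L'(1-\sqrt{1-\eta})>2$. Averaging under $P$ gives
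$$N(k,R)\ge V_0+k\Big(1-\sum_o\sqrt{P^\beta(o)R^\beta(o)}\Big).$$
The right side exceeds $V_0$ unless $k=0$ or $R^\beta=P^\beta$, and in those cases $N=N_0>V_0$. By compactness, there is $\zeta>0$ with $N\ge V_0+\zeta$ on $[0,L']\times\mathcal Q$.

We claim that the first inequality in (9) holds throughout $[\underline\lambda,\alpha_1]$ for $\delta$ close to one. Suppose it fails at $\hat\lambda$. Define
$$\Psi(\lambda)=W(\lambda)+dL'\sqrt{\lambda/\hat\lambda},$$
and let $\lambda^*$ minimize $\Psi$ on $[0,\hat\lambda]$. By the choice of $L'$,
$$\Psi(\lambda^*)\le\Psi((1-\eta)\hat\lambda)<W(\hat\lambda)+d(L'-1).\tag{10}$$

Take a solution $R$ at $\lambda^*$. Every possible $o$ satisfies $\Psi(\lambda_o)\ge\Psi(\lambda^*)$. If $\lambda_o\le\hat\lambda$, this follows from minimality. If $\lambda_o>\hat\lambda$, it follows from (10), because (6) gives
$$\Psi(\lambda_o)\ge W(\lambda^*)-d+dL'\ge W(\hat\lambda)+d(L'-1).$$
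With $k=L'\sqrt{\lambda^*/\hat\lambda}\in[0,L']$, we therefore have
$$W(\lambda_o)\ge W(\lambda^*)+dk\Big(1-\sqrt{R^\beta(o)/P^\beta(o)}\Big)$$
for every possible $o$. Substituting into $W(\lambda^*)=T_{\beta^0}W(\lambda^*)$ gives
$$W(\lambda^*)\ge\delta W(\lambda^*)+(1-\delta)N(k,R),$$
so $W(\lambda^*)\ge V_0+\zeta$. However, (10) gives $W(\lambda^*)\le W(\underline\lambda)+dL'$, which tends to $V_0$ by Step 3. This contradiction proves the claim. Thus (8) holds, and Step 4 applies.

**Conclusion.** At odds $\lambda<\alpha_3$, prescribe an available response that minimizes $T_\beta W_\delta(\lambda)$, together with the solution from Step 5. At $\lambda\in[\alpha_3,\infty)$, prescribe $\beta^2$ and $Q^2_\lambda$, which leave the odds unchanged. At $\lambda=\infty$, prescribe $\beta^2$ and $\hat P$.

Receivers best respond at every history. The bounded function $W_\delta$ solves the Sender's Bellman equation, and his strategy attains the maximum in it. This is a Markov equilibrium with payoff $W_\delta(\lambda_0)\to w$. ∎

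### A.5: Proof of Proposition 1

Let $\rho\le\rho^*$, and let $R_f$ make the constant response $a^0$ self-confirming for $P_f$ at $\rho$. Given $P$, put
$$R(\omega,s)=\sum_{\omega'}R_f(\omega,\omega')P(s\mid\omega').$$
The signal distribution of $R$ is $\pi$. Each column of $\rho P+(1-\rho)R$ is a nonnegative combination of the columns of $\rho P_f+(1-\rho)R_f$, so $a^0$ is optimal after every signal.

Let the Sender always use $R$ and the Receivers always take $a^0$. The odds never change, and nobody can gain by deviating.

If $\rho>\rho^*$, every self-confirming response for $P_f$ uses an action other than $a^0$. It has positive value by Assumption 2. ∎

### A.6: Proof of Theorem 2 and Corollary 1

The function $F$ is convex, with $F(0)=0$ and $F(1)<0$. Hence $F<0$ on $(0,1]$.

**Part (i).** Constraint (2) implies $\mathbb E[xu]>0>\mathbb E[(1-x)u]$, so $P=P_x$ is strict.

If $Z\in\mathcal Q$ satisfies $Z\ge\rho P$ and $Z(s^+)=\pi(s^+)$, then $\sum_\omega Z(\omega,s^+)u(\omega)$ is at least the left side of (2). Since $\mathbb E[u]<0$, the unique best response to $Z$ is $\beta^0$. Thus $G_P(\rho)=\mathbb E[xv]$. By the compactness argument used for (3), we can choose $\bar\lambda$ and $\eta$ in A.3 so that, in addition,
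$$\lambda\le\bar\lambda,\quad\lambda|R(s^+)-\pi(s^+)|\le\eta\quad\Longrightarrow\quad\beta^0\text{ is the unique best response to }P+\lambda R.\tag{11}$$

Now repeat A.3 for an arbitrary Nash equilibrium. It suffices to show that the current Receiver uses $\beta^0$ wherever (4) fails, because the rest of that proof then applies unchanged. This is immediate if $\lambda=0$, so let $0<\lambda<\bar\lambda$.

Call the level sets of $y(\cdot,a^1)$ *cells*. By Assumption 1, the Sender's current plus continuation payoff from a signal depends on the state only through its cell $c$. Let $U_c$ be his value in cell $c$. If $P(c,s)>0$, then sending $s$ in $c$ yields at least
$$\delta(f(\lambda r)-\gamma),\qquad r=\max\Big\{\frac{R(s)}{\pi(s)},\frac{R(c,s)}{P(c,s)}\Big\},\tag{12}$$
however the Receiver mixes.

Since $\mathbb E[u]<0$, some signal $s'$ leads to $a^0$ with certainty. Let $s$ be the other signal. The payoff from $s'$ is the same in all cells and is at least $\delta(f(\lambda R(s')/\pi(s'))-\gamma)$.

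Let $B$ be the union of the cells with $U_c<m$, and suppose it is nonempty. Then the payoff from $s'$ is below $m$. Consequently $R(s')>\pi(s')$, and $R$ sends $s'$ only in $B$. It follows that $R(s)<\pi(s)$ and
$$R(B,s)=\mu_0(B)-R(s')<\mu_0(B)-P(B,s')=P(B,s).$$
Some cell $c\subseteq B$ therefore has $R(c,s)<P(c,s)$. By (12), $U_c\ge m$, a contradiction.

So $U_c\ge m$ in every cell. Since $U<m+1-\delta$, we get $U_c<m+(1-\delta)/\mu_0(c)$ for every $c$. Choose a signal $\sigma$ with $R(\sigma)\le\pi(\sigma)$, and a cell with $P(c,\sigma)>0$ and $R(c,\sigma)/P(c,\sigma)\le R(\sigma)/\pi(\sigma)$. Then (12) and $f'\le-\epsilon$ give
$$\lambda\Big(1-\frac{R(\sigma)}{\pi(\sigma)}\Big)\le\frac{d}{\epsilon\,\mu_0(c)}.$$
There are only two signals, so (11) applies for $\delta$ close to one. The Receiver uses $\beta^0$, as required.

**Part (ii).** For $J\subseteq S$, define
$$u_P(J)=\sum_{s\in J}\sum_\omega P(\omega,s)u(\omega),\qquad\Phi(J)=\rho\,u_P(J)+(1-\rho)F(\pi(J)).$$
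Let $K$ be an inclusion-maximal maximizer of $\Phi$. Put $k=\pi(K)$ and $D=S\setminus K$. The set $D$ is nonempty because $\Phi(S)<0=\Phi(\emptyset)$. For nonempty $J\subseteq D$, the inequality $\Phi(K\cup J)<\Phi(K)$ reads
$$\rho\,u_P(J)+(1-\rho)\big[F(k+\pi(J))-F(k)\big]<0.\tag{13}$$

Let $\nu(\omega)=P(\{\omega\}\times D)$. Let $F_\nu(t)$ be the minimum of $\int u\,d\xi$ over measures $0\le\xi\le\nu$ of mass $t$. We claim that
$$F_\nu(t)\le F(k+t)-F(k).\tag{14}$$
Take $\xi\le\mu_0$ of mass $k+t$ that attains $F(k+t)$. Since $\mu_0-\nu$ has mass $k$, there is $\xi'\le\min\{\xi,\nu\}$ of mass $t$. The remainder $\xi-\xi'$ has mass $k$, so $\int u\,d(\xi-\xi')\ge F(k)$. This proves (14).

Consider all ways of splitting $\nu$ into measures $(R_s)_{s\in D}$ of masses $\pi(s)$. For each splitting, put
$$b_s=\rho\,u_P(\{s\})+(1-\rho)\int u\,dR_s.$$
Given weights $\tau\in\Delta(D)$, order the signals by decreasing $\tau_s$ and fill them with states in increasing order of $u$. Each nonempty level set $J_t=\{s:\tau_s>t\}$ then satisfies $\sum_{s\in J_t}\int u\,dR_s=F_\nu(\pi(J_t))$. By (13) and (14),
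$$\sum_s\tau_sb_s=\int_0^1\sum_{s\in J_t}b_s\,dt<0.$$
The minimax theorem now provides a single splitting with $b_s<0$ for every $s\in D$.

Let $R$ use this splitting on $D$ and agree with $P$ on $K$. Let $\beta$ equal $a^0$ on $D$ and $\beta^0$ on $K$. Then $R^\beta=P^\beta$, and $\beta$ is strictly self-confirming at $\rho$.

If $K$ is empty, then $V(\beta)=0$. Otherwise put $x(\omega)=P(K\mid\omega)$, so that $V(\beta)\le\mathbb E[xv]$. Since $\Phi(K)\ge0$ and $F(k)<0$, we have $\mathbb E[xu]>0$, and $x$ satisfies (2) at every $\rho'>\rho$. In both cases $G_P^+(\rho)\le\Gamma(\rho')$, and Theorem 1(ii) completes the proof.

**Corollary 1.** Normalize $u$ to $1-q$ in the good state and $-q$ in the bad state. Among $x$ with $\mathbb E[x]=e$, the largest value of $\mathbb E[xu]$ is $\min\{e,\mu\}-qe$. Constraint (2) therefore requires $e<\mu/q\le1-\mu$, and in this range $F(e)=-qe$. So a frequency $e$ is feasible exactly when $\rho\min\{e,\mu\}>qe$, which gives the formula for $\Gamma$.

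Theorem 2 covers every $\rho\ne q$. At $\rho=q$, consider full disclosure, and let $R$ send the good signal with frequency $\mu$, only in the bad state. The posteriors are $q$ and $(1-q)\mu/(1-\mu)<q$. Thus $q\le\rho^*$, and Proposition 1 shows that the guarantee is zero. ∎

### A.7: Proof of Proposition 2

If the uncommitted type announces $k$ with probability $\sigma_k$, the odds after that announcement are $\lambda_k=z_0\sigma_k/z_k$. Hence $\sum_kz_k\lambda_k=z_0$.

For the lower bound, let $0\le w<w^*$ and put $t=z_0/\sum_kz_k\Lambda_k(w)<1$. In any equilibrium, some $k$ with $\Lambda_k(w)>0$ satisfies $\lambda_k\le t\Lambda_k(w)$. At odds $t\Lambda_k(w)$, we have $G_{P_k}>w$. The bound in A.3 applies to the Sender's best-response value at these odds and at all lower odds, including zero. Announcing $k$ therefore yields at least $w$ for $\delta$ close to one, uniformly over equilibria.

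For the upper bound, choose $\lambda_k^*>\Lambda_k(w^*)$ with $\sum_kz_k\lambda_k^*=z_0$. By Lemma 1, $G^+_{P_k}\le w^*$ at odds $\lambda_k^*$. Given $\varepsilon>0$ and $\delta$ close to one, A.4 provides Markov strategies for $P_k$ that form an equilibrium from any initial odds. Their value function $W_k$ is continuous and nonincreasing, with $W_k(\lambda_k^*)\le w^*+\varepsilon$.

By Kakutani's theorem, there is an announcement distribution $\sigma$ supported on the maximizers of $W_k(z_0\sigma_k/z_k)$. Together with these continuations, it forms an equilibrium. Since $\sum_kz_k\lambda_k=\sum_kz_k\lambda_k^*$, some $k$ has $\lambda_k\ge\lambda_k^*>0$. That announcement is used, so the Sender's payoff is $W_k(\lambda_k)\le w^*+\varepsilon$. ∎
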